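# Asymptotically Optimal Error Quantification for Online Conformal Inference under Slow Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Many online conformal methods adjust their thresholds using only miscoverage indicators. Error-quantified conformal inference also uses the size of each error. We determine how much this information is worth, with exact constants, for independent scores whose laws drift at a root-mean-square Hellinger speed $\delta$ that is polynomially small in the horizon. If the laws move within a smooth finite-dimensional family, the minimax mean squared conditional coverage gap is asymptotically
$$(12/\pi^2)^{1/3}\,\alpha(1-\alpha)\,\rho^2\delta^{2/3}.$$
Here $\rho\in(0,1)$ is the largest correlation between the miscoverage indicator and a direction of drift. If only indicators are observed, $\rho^2$ is replaced by $\rho^{2/3}$. For a nonparametric class of Lipschitz log-densities, both formulas hold with $\rho=1$, so magnitudes bring no first-order gain. We propose *Learned Error Quantification* (LEQ), a deterministic method whose only input is $\alpha$. It attains the optimal constant in each of these models without knowing the model or the speed, and it has long-term coverage on every bounded score sequence.

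## 1 Introduction

Forecasts of prices, electricity load and temperature need reliable statements of uncertainty. These are hard to supply because the law of the forecast error changes over time. Conformal inference (Vovk, Gammerman and Shafer, 2005) calibrates prediction sets around any forecaster, but its classical guarantee requires exchangeable data.

Online conformal methods replace exchangeability by feedback. Following Gibbs and Candès (2021), they compare the non-conformity score $s_t$ with a threshold $q_t$ and make an update such as
$$q_{t+1}=q_t+\eta(\mathrm{err}_t-\alpha),\qquad \mathrm{err}_t=\mathbf 1\{s_t>q_t\}.\tag{1}$$
Wu, Hu, Bao, Xia and Zou (2025) pointed out that (1) discards the magnitude of $s_t-q_t$. Their Error-quantified Conformal Inference (ECI) adds a fixed error quantification (EQ) function of this difference to the update, and it produces shorter intervals in experiments. Their theorems concern coverage only, and their bound for general learning rates contains a term that does not vanish with time.

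This leaves three questions. How much can magnitudes improve on the *best* use of indicators? Which EQ function achieves the improvement? Can it be learned without losing distribution-free coverage?

We answer these questions for independent scores under slow drift. Precisely, the root-mean-square Hellinger speed $\delta$ over $T$ rounds satisfies $T^{-3/2+a}\le\delta\le T^{-a}$ for some $a>0$. Our contributions are as follows.

- We find the asymptotic minimax mean squared conditional coverage gap, including its constant, under both kinds of feedback. In every smooth finite-dimensional family with a nonconstant quantile, using only indicators multiplies the risk by exactly $\rho^{-4/3}>1$. In a nonparametric Lipschitz class the factor is $1$.
- We propose LEQ, which learns the EQ function and the weighting of past rounds. In each of these models it is asymptotically as good as the best method that knows the model, the speed and the horizon. In the finite-dimensional models it is also asymptotically minimax for the interval score, and strictly better than every method that uses only indicators.
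- We prove that LEQ has approximately nominal coverage on every long time window of every bounded score sequence. This guarantee needs no stochastic assumption.

## 2 Background and problem setup

### 2.1 Conformal inference

Given a score function $S_t$, a conformal set has the form $\hat C_t=\{y:S_t(X_t,y)\le q_t\}$. It misses the label $Y_t$ when $s_t=S_t(X_t,Y_t)$ exceeds $q_t$. Under exchangeability, a suitable empirical quantile of earlier scores is a valid threshold. Barber et al. (2023) bound the loss of coverage for weighted empirical quantiles when exchangeability fails.

### 2.2 Conformal inference for sequential data

Refinements of (1) tune, normalize or decay the learning rate (Gibbs and Candès, 2024; Bhatnagar et al., 2023; Angelopoulos et al., 2024). Besides ECI, score magnitudes enter through scorecasters (Angelopoulos et al., 2023), sigmoid feedback (Dupuy et al., 2025) and estimated score distributions (Hu et al., 2026). Srinivas (2025) shows that coverage and optimal length conflict on arbitrary sequences. Gui, Barber and Ma (2026) and Liu (2026) study the cost of coverage constraints on stochastic data.

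The closest optimality result is that of Liang, Ren and Chen (2026). They obtain minimax rates, up to logarithms, for conditional coverage with independent drifting scores. They use absolute gaps and Kolmogorov–Smirnov variation and need no densities. We use squared gaps, Hellinger drift and regular densities. The effect of error quantification in our models lies in the leading constant, so a result about rates cannot detect it.

Several ideas below come from other areas.

- For a known model, the likelihood derivative is a classical choice of feedback (Nelson and Foster, 1994; Creal et al., 2013; see also Livieri and Palmari, 2026). Adaptation to an unknown location density goes back to Stone (1975).
- Fisher information measures the cost of one-bit observations in Farias and Brossier (2013) and Kipnis and Duchi (2022).
- Our least favourable prior follows Pinsker (1980). The number $(12/\pi^2)^{1/3}$ is the one suggested by water-filling in the causal filtering formula of Yovits and Jackson (1955). No and Weissman (2014) develop the connection between minimax filtering and channel capacity.
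- LEQ uses defensive forecasting (Vovk, Takemura and Shafer, 2005; Perdomo and Recht, 2025), Gaussian mixtures of test martingales (Abbasi-Yadkori et al., 2011), and restarts at all times (Hazan and Seshadhri, 2009).

### 2.3 Problem setup

Fix $\alpha\in(0,1)$, and put $\sigma^2=\alpha(1-\alpha)$ and $g_t=\mathrm{err}_t-\alpha$. Scores are scaled to $(0,1]$ and thresholds lie in $[0,1]$.

A method is *score-based* if $q_t$ is a function of $s_1,\dots,s_{t-1}$ and an independent random seed. It is *indicator-based* if it sees the scores only through $\mathrm{err}_1,\dots,\mathrm{err}_{t-1}$. Update (1) and its scale-free and decaying versions are indicator-based, while ECI is score-based. The validity target is long-term coverage, $T^{-1}\sum_{t\le T}\mathrm{err}_t\to\alpha$, on every sequence.

To measure efficiency, let the scores be independent with $s_t\sim P_t$. For a law $P$, let $F_P$ be its distribution function, $q^*(P)$ its $(1-\alpha)$-quantile and $p^*(P)$ its density at that quantile. Put
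$$e(P,q)=F_P(q)-(1-\alpha),\qquad H(P,P')^2=4\int(\sqrt p-\sqrt{p'})^2 .$$
Thus $e(P_t,q_t)$ is the coverage gap conditional on the past. Given a model $\mathcal P$, a path $(P_1,\dots,P_T)\in\mathcal P^T$ is *admissible* if
$$\sum_{t=2}^T H(P_{t-1},P_t)^2\le T\delta^2 .\tag{2}$$
The drift may be spread over time in any way that satisfies (2). The risk of a method $\mathcal A$ is
$$R_T(\mathcal A)=\sup_{\text{admissible paths}}\ \frac1T\sum_{t=1}^T\mathbb E\,e(P_t,q_t)^2 .$$

Tightness is measured by $q+\alpha^{-1}(s-q)_+$. For absolute residuals this is half the usual interval score, that is, width plus a penalty on the missed distance. Its expected excess over the oracle threshold is $\alpha^{-1}\int_{q^*(P)}^q e(P,x)\,dx$. We write $R_T^{\rm int}$ for the risk with this loss in place of $e^2$.

## 3 Learned error quantification

### 3.1 Error quantification via learned feedback

We first give the intuition. If $q_i$ is near the quantile of $s_i$, then $q_i+g_i/p^*$ is a nearly unbiased estimate of that quantile, with variance about $\sigma^2/p^{*2}$. Now suppose the laws belong to a family $P_\theta$ with log-likelihood gradient $\dot\ell_\theta$ and Fisher information $I(\theta)$. A second nearly unbiased estimate is
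$$q^*(\theta)+\nabla q^*(\theta)^\top I(\theta)^{-1}\dot\ell_\theta(s_i),\tag{3}$$
and it has smaller variance. Formula (3) is the ideal EQ function, but it depends on the unknown family.

After the scores are binned, a weighted average of either estimate is a linear function of a few observable running averages. Its coefficients are unknown, but they change slowly. LEQ chooses thresholds so that the $g_t$ are nearly orthogonal to all such linear functions on all time intervals. We will show that this forces its thresholds to be as accurate as the best weighted average.

**Weights.** Define the real polynomials
$$\Pi_0=1,\qquad \Pi_m(z)=\prod_{j=1}^m\big(z-\mathrm i\,e^{\mathrm i\pi j/(m+1)}\big).$$
Their roots have negative real parts. Let $K_m:[0,\infty)\to\mathbb R$ have Laplace transform $\Pi_{m-1}/\Pi_m$. It is a sum of $m$ decaying exponentials with $K_m(0)=1$. For example, $K_1(x)=e^{-x}$. For integers $m,l\ge1$ set
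$$n=2^{l/m},\qquad W_i=K_m(i/n),\qquad w_i=W_{i-1}-W_i .$$
For any sequence $z_t$, write $\bar z_t=\sum_{i=1}^{t-1}w_iz_{t-i}$.

**Features.** For $r\ge0$, split $(0,1]$ into $2^r$ equal bins. Let $b_t\in\{0,1\}^{2^r}$ indicate the bin of $s_t$. For a candidate threshold $q$, put
$$x_t(q)=\big(1,\ q,\ q^2,\ q^3,\ W_{t-1},\ \bar q_t,\ \bar g_t,\ \bar b_t\big).$$
This vector depends on $(m,l,r)$ and is known before $s_t$. A choice of coefficients for $\bar b_t$ is a piecewise constant EQ function.

**Update.** An index is a tuple $j=(m,l,r,\tau)$ of integers with $\tau\ge\max(m,l,2^r)$, where $\tau$ is a starting time. Give it weight $\nu_j=\frac18\big(ml(r+1)\tau\big)^{-2}$, so that $\sum_j\nu_j<1$. With $x_i=x_i(q_i)$, define
$$y_t^j=\sum_{i=\tau}^tg_ix_i,\qquad G_t^j=\mathrm{Id}+\sum_{i=\tau}^tx_ix_i^\top,\qquad M_t=\sum_j\nu_j\frac{\exp\{\frac12y_t^{j\top}(G_t^j)^{-1}y_t^j\}}{(\det G_t^j)^{1/2}} .$$
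Let $M_t(q,b)$ be the value that $M_t$ would take if $q_t=q$ and $\mathrm{err}_t=b$.

> **Algorithm 1 (LEQ).** At round $t$:
> 1. If $M_t(0,1)\le M_t(0,0)$, output $q_t=0$.
> 2. Otherwise, if $M_t(1,0)\le M_t(1,1)$, output $q_t=1$.
> 3. Otherwise, output the smallest $q_t\in(0,1)$ with $M_t(q_t,1)=M_t(q_t,0)$.

Only the at most $t^4$ indices with $\tau\le t$ affect these comparisons. Hence $M_t(q,1)-M_t(q,0)$ is continuous in $q$, the root in step 3 exists, and each evaluation takes polynomially many arithmetic operations in $t$.

### 3.2 An indicator-based version

Let LEQ$_0$ be Algorithm 1 restricted to indices with $r=0$. Then $b_t\equiv1$, so LEQ$_0$ is indicator-based.

### 3.3 Distribution-free coverage guarantees

All proofs are in Appendix A.

**Assumption 1.** $s_t\in(0,1]$ for every $t$.

Scores with a known bound satisfy this after an affine change of scale.

**Theorem 1.** *Under Assumption 1, both LEQ and LEQ$_0$ satisfy, for every score sequence and all $1\le\tau\le T$,*
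$$\left|\frac1{T-\tau+1}\sum_{t=\tau}^T(\mathrm{err}_t-\alpha)\right|\le6\sqrt{\frac{\log(1+T)}{T-\tau+1}} .$$

Taking $\tau=1$ gives long-term coverage.

### 3.4 Optimality guarantees

**Assumption 2.** The model $\mathcal P$ does not depend on $T$ and is of one of two types.

- **(F)** $\mathcal P=\{P_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^k$ is compact and convex with nonempty interior. For $\theta$ in an open set $U\supset\Theta$, the law $P_\theta$ has a positive density on $(0,1)$, and $F_\theta(x)$ is $C^2$ on $U\times(0,1)$. The Fisher information is finite, continuous and nonsingular. Distinct parameters give distinct laws, and $q^*$ is not constant on $\Theta$.
- **(N)** For some $A>0$, $\mathcal P$ consists of all densities on $[0,1]$ whose logarithm is $A$-Lipschitz.

**Assumption 3.** For some fixed $a>0$, $\ T^{-3/2+a}\le\delta\le T^{-a}$.

This includes $\delta\asymp1/T$, where the total drift is bounded, as well as speeds at which the total drift diverges.

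In case (F) define
$$\rho(P_\theta)^2=\frac{p^*(\theta)^2\,\nabla q^*(\theta)^\top I(\theta)^{-1}\nabla q^*(\theta)}{\sigma^2},\qquad \rho=\max_{P\in\mathcal P}\rho(P).$$
Differentiating $F_\theta(q^*(\theta))=1-\alpha$ gives $p^*\nabla q^*=\mathrm{Cov}_\theta(\mathbf 1\{s>q^*\},\dot\ell_\theta)$. So $\rho(P_\theta)$ is the multiple correlation of the oracle miscoverage indicator with $\dot\ell_\theta$. The indicator jumps and $\dot\ell_\theta(s)$ is continuous in $s$, so this correlation is below one. Hence $0<\rho<1$. In case (N) put $\rho(P)=\rho=1$. Finally, let
$$c_*=(12/\pi^2)^{1/3}\approx1.067 .$$

**Theorem 2.** *For independent scores, under Assumptions 2 and 3, as $T\to\infty$,*
$$\inf_{\mathcal A\ \text{score-based}}R_T(\mathcal A)\ \sim\ R_T(\mathrm{LEQ})\ \sim\ c_*\,\sigma^2\rho^{2}\,\delta^{2/3},$$
$$\inf_{\mathcal A\ \text{indicator-based}}R_T(\mathcal A)\ \sim\ R_T(\mathrm{LEQ}_0)\ \sim\ c_*\,\sigma^2\rho^{2/3}\,\delta^{2/3}.$$
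*The infima include randomized methods that know $\mathcal P$, $\delta$ and $T$ and have no distribution-free guarantee.*

Equivalently, magnitudes allow the same accuracy under drift that is $\rho^{-2}$ times as fast. To first order, neither ignorance of the model nor the guarantee of Theorem 1 costs anything. The next result gives the corresponding gain in tightness.

**Theorem 3.** *For independent scores, under Assumptions 2(F) and 3, as $T\to\infty$,*
$$\inf_{\mathcal A\ \text{score-based}}R_T^{\rm int}(\mathcal A)\ \sim\ R_T^{\rm int}(\mathrm{LEQ})\ \sim\ \frac{c_*(1-\alpha)}2\,\max_{P\in\mathcal P}\frac{\rho(P)^2}{p^*(P)}\ \delta^{2/3},$$
$$\inf_{\mathcal A\ \text{indicator-based}}R_T^{\rm int}(\mathcal A)\ \ge\ \big(\rho^{-4/3}-o(1)\big)\,R_T^{\rm int}(\mathrm{LEQ}).$$

## 4 Examples

Coverage gaps, Hellinger distances and $\rho$ are unchanged when the scores are transformed by an increasing diffeomorphism onto $(0,1)$. Theorem 2 therefore applies to the following families, with the parameter in a compact interval. Location drift describes one side of an interval around a forecaster with changing bias. Scale drift describes changing volatility.

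Here $\varphi$ is the standard normal density and $z_\alpha$ is its upper $\alpha$-quantile. The last two columns evaluate the risk ratio $\rho^{-4/3}$ from the formulas.

| Drift | Shape of (3) | $\rho^2$ | $\alpha=0.1$ | $\alpha=0.05$ |
|---|---|---|---|---|
| Gaussian location | linear | $\varphi(z_\alpha)^2/\sigma^2$ | 2.0 | 2.7 |
| Logistic location | sigmoid | $3\sigma^2$ | 2.4 | 3.7 |
| Cauchy location | redescending | $2\sin^4(\pi\alpha)/(\pi^2\sigma^2)$ | 13.3 | 53.5 |
| Half-normal scale | quadratic | $2z_{\alpha/2}^2\varphi(z_{\alpha/2})^2/\sigma^2$ | 1.3 | 1.5 |

ECI uses a redescending EQ function, one that returns to zero for large errors. This shape arises for Cauchy errors, where the gain is also largest. The other rows call for different shapes, which is the reason to learn the function.

## 5 Conclusion

For independent, slowly drifting scores in the models of Assumption 2, a single correlation determines the value of error quantification for conditional coverage. One method obtains that value in all of these models and keeps long-term coverage on arbitrary bounded sequences.

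The efficiency results are asymptotic for each fixed model, and we have not evaluated LEQ empirically. For the interval score we prove only a lower bound on the indicator-based risk. Drift that reacts to past scores is covered by Theorem 1 but not by Theorems 2 and 3.

## A Proofs of main results

### A.1 Propositions

Positive constants $c,C$ may change between lines. They may depend on $\alpha$, the model and the parameters declared fixed, but never on $T$ or the path.

**Proposition 1.** *Under Assumption 2, let $P,P'\in\mathcal P$, $q\in[0,1]$, $d=q-q^*(P)$ and $H=H(P,P')$.*

*(a) $c\le p^*(P)\le C$, $\ e(P,q)\,d\ge cd^2$, and $|e(P,q)-p^*(P)d|\le Cd^2$.*

*(b) With respect to $H$, the map $q^*$ is Lipschitz and $p^*$ is uniformly continuous. In case (F), $|\theta-\theta'|\le CH$.*

*(c) Uniformly as $H\to0$, $\ p^*(P)\,|q^*(P)-q^*(P')|\le(\sigma\rho(P)+o(1))H$.*

*Proof.* In case (N), the densities are uniformly Lipschitz and bounded above and below, which gives (a). Since $|e(P,q^*(P'))|\le\sup|F_P-F_{P'}|\le H/2$, part (a) shows that $q^*$ is Lipschitz. The model is compact in the uniform norm by Arzelà–Ascoli. The uniform and Hellinger topologies therefore agree on it, and $p^*$ is uniformly continuous.

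Passing from $s$ to $\mathbf 1\{s>q^*(P')\}$ cannot increase $H$. The distance between Bernoulli$(\alpha-e)$ and Bernoulli$(\alpha)$ is $(1+o(1))|e|/\sigma$ as $e\to0$. Together with (a), this gives (c).

In case (F), $q^*$ is $C^2$ by the implicit function theorem, and its range is a compact subset of $(0,1)$. Taylor's formula gives (a) for small $|d|$. Monotonicity and boundedness of $F_\theta$ give it for the remaining $d$.

A density that is $C^1$ in $\theta$ and has continuous nonsingular Fisher information has a square root that is $C^1$ as a map into $L^2$ (Bickel et al., 1993, Proposition 2.1.1). Hence
$$H^2=(1+o(1))(\theta-\theta')^\top I(\theta)(\theta-\theta')$$
uniformly as $|\theta-\theta'|\to0$. Identifiability and compactness now give $|\theta-\theta'|\le CH$, and (b) follows. Part (c) follows from the Cauchy–Schwarz inequality for the inner product $I(\theta)$. ∎

Write $\Lambda(P,q)$ for either loss. Put $\gamma(P)=1$ for the squared coverage gap and $\gamma(P)=1/(2\alpha p^*(P))$ for the interval score. With $\lambda=\gamma p^{*2}$, Proposition 1(a) gives
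$$\Lambda(P,q)\ge cd^2,\qquad|\Lambda(P,q)-\lambda(P)d^2|\le C|d|^3.\tag{4}$$

**Proposition 2.** *In case (F), fix $\varepsilon>0$. There are $r$ and uniformly bounded functions $\psi_\theta$, constant on each of the $2^r$ bins, such that for all $\theta,\theta'\in\Theta$,*
$$|\mathbb E_{\theta'}\psi_\theta-q^*(\theta')|\le CH(P_\theta,P_{\theta'})^2,\qquad p^*(\theta)^2\,\mathrm{Var}_\theta\,\psi_\theta\le(1+\varepsilon)\sigma^2\rho(P_\theta)^2 .$$

*Proof.* Let $\dot\ell_{\theta,r}$ be the conditional expectation of $\dot\ell_\theta$ given the bin. It equals the gradient of the log-probability of that bin. Its covariance $I_r(\theta)$ is continuous in $\theta$ and increases to $I(\theta)$ by martingale convergence. Dini's theorem, applied on the product of $\Theta$ and the unit sphere, gives $I_r\succeq I/(1+\varepsilon)$ on $\Theta$ for large $r$.

Put $\psi_\theta=q^*(\theta)+\nabla q^*(\theta)^\top I_r(\theta)^{-1}\dot\ell_{\theta,r}$. Its variance is $\nabla q^{*\top}I_r^{-1}\nabla q^*$, which gives the second bound. The $C^2$ function $\theta'\mapsto\mathbb E_{\theta'}\psi_\theta-q^*(\theta')$ vanishes at $\theta$ together with its gradient. Taylor's formula and Proposition 1(b) give the first bound. ∎

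**Proposition 3.** *Let $v_m=\int_0^\infty K_m'(x)^2dx$. Then $v_m\to4/(3\pi)$ as $m\to\infty$. For fixed $m$ there is $\kappa>0$ such that, as $n\to\infty$,*
$$|W_i|+n|w_{i+1}|\le Ce^{-3\kappa i/n},\qquad\sum_{i\ge1}w_i^2\le\frac{v_m}n,\qquad\sup_\omega\Big|\sum_{j\ge0}W_je^{-\mathrm i\omega j}\Big|\le(1+o(1))n .$$

*Proof.* Factoring $\omega^{2m+2}-1$ shows that
$$|\Pi_m(\mathrm i\omega)|^2=1+\omega^2+\dots+\omega^{2m}=:E_m(\omega).$$
The Fourier transform $\hat K$ of $K_m$, extended by zero to the negative axis, therefore satisfies $|\hat K|\le1$ and $\omega^2|\hat K|^2=1-1/E_m$.

The coefficient of $z^{m-1}$ in $\Pi_m$ is $\sum_{j=1}^m\sin\frac{\pi j}{m+1}=\cot\frac\pi{2m+2}$. Expanding $\Pi_{m-1}/\Pi_m$ at infinity gives
$$K_m'(0)=\cot\frac\pi{2m}-\cot\frac\pi{2m+2}\longrightarrow-\frac2\pi .$$
The transform of $K_m'\mathbf 1_{[0,\infty)}$ is $\Phi=\mathrm i\omega\hat K-1$, so $-1/E_m=|\Phi|^2+2\operatorname{Re}\Phi$. The last term is the transform of $K_m'(|x|)$. Integrating, with Plancherel's identity and Fourier inversion, gives
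$$v_m=-K_m'(0)-\frac1{2\pi}\int\frac{d\omega}{E_m(\omega)}\longrightarrow\frac2\pi-\frac1{2\pi}\int_{-1}^1(1-\omega^2)\,d\omega=\frac4{3\pi}.$$
Here the limit uses dominated convergence.

The first displayed bound in the statement follows from the exponential decay of $K_m$ and $K_m'$. The second is Cauchy–Schwarz on intervals of length $1/n$. For the third, when $|\omega|\le n^{-1/2}$ the sum differs from $\int_0^\infty K_m(x/n)e^{-\mathrm i\omega x}dx=n\hat K(n\omega)$ by $O(1+n|\omega|)=O(\sqrt n)$. When $n^{-1/2}<|\omega|\le\pi$, summation by parts bounds the sum by $C/|\omega|=O(\sqrt n)$. ∎

**Proposition 4.** *Under Assumption 1, for each index $j=(m,l,r,\tau)$ used by the algorithm, each $T\ge\tau$ and each vector $\beta$,*
$$\Big(\sum_{t=\tau}^Tg_t\,\beta^\top x_t\Big)^2\le\Big(\log\det G_T^j+2\log\frac1{\nu_j}\Big)\Big(|\beta|^2+\sum_{t=\tau}^T(\beta^\top x_t)^2\Big).$$

*Proof.* The fraction multiplying $\nu_j$ in $M_t$ equals
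$$\mathbb E_\xi\exp\sum_{i=\tau}^t\Big\{g_i\,\xi^\top x_i-\tfrac12(\xi^\top x_i)^2\Big\},$$
where $\xi$ is a standard Gaussian vector. Hoeffding's lemma gives $\alpha e^{(1-\alpha)z}+(1-\alpha)e^{-\alpha z}\le e^{z^2/2}$. Thus, for every $q$,
$$\alpha M_t(q,1)+(1-\alpha)M_t(q,0)\le M_{t-1}.$$
The threshold $0$ always misses and the threshold $1$ always covers. In all three cases of Algorithm 1, the realized $M_t$ is therefore the smaller of $M_t(q_t,0)$ and $M_t(q_t,1)$. So $M_T\le M_0<1$, and
$$y_T^{j\top}(G_T^j)^{-1}y_T^j\le\log\det G_T^j+2\log(1/\nu_j).$$
Now apply $(\beta^\top y)^2\le(y^\top G^{-1}y)(\beta^\top G\beta)$. ∎

### A.2 Proof of Theorem 1

Use $j=(1,1,0,\tau)$, and let $\beta$ select the constant feature. There are eight features, each bounded by one in absolute value. Hadamard's inequality gives
$$\log\det G_T^j+2\log(1/\nu_j)\le8\log(1+T)+4\log\tau+2\log8\le18\log(1+T).$$
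The second factor in Proposition 4 is at most $2(T-\tau+1)$. ∎

### A.3 Proof of the upper bounds in Theorems 2 and 3

We treat two cases together.

- **Indicator case:** LEQ or LEQ$_0$, either type of model, squared coverage gap, and $r=0$.
- **Score case:** LEQ, a model of type (F), either loss, and $r$ as in Proposition 2 for a fixed $\varepsilon>0$.

Fix $m$. All $O$ and $o$ terms are uniform over admissible paths. Set $P_t=P_1$ for $t\le0$, and write
$$q_t^*=q^*(P_t),\quad d_t=q_t-q_t^*,\quad e_t=e(P_t,q_t),\quad\lambda_t=\lambda(P_t),\quad H_t=H(P_{t-1},P_t).$$
For a random sequence $z_t$, let $\|z\|_p=(\mathbb E\sum_{t=1}^T|z_t|^p)^{1/p}$. Put
$$\mathcal B=T\delta^{2/3},\qquad\mathcal E=\mathcal B+\|d\|_2^2,\qquad\Gamma=\sigma^2\max_{P\in\mathcal P}\gamma(P)\rho(P)^2 .$$

**Step 1: local tests.** Let $h=\delta^{1/4}$. Cut $\{1,\dots,T\}$ greedily into $L$ intervals so that the Hellinger steps inside each interval sum to at most $h$. By (2), $\sum_tH_t\le T\delta$, so $L\le1+T\delta^{3/4}$. Assumption 3 gives
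$$L\log T=o(\mathcal B),\qquad Th^4=o(\mathcal B).\tag{5}$$
Let $P_t^0$ be the first law in the interval containing $t$. Write $p_t^0=p^*(P_t^0)$ and $\lambda_t^0=\lambda(P_t^0)$.

Call $f_t=\beta_t^\top x_t$ a *test* if the features come from one triple $(m,l,r)$ with $l=O(\log T)$, and the $\beta_t$ are deterministic, bounded, and constant on each interval. Discard the first $\max(m,l,2^r)$ rounds, apply Proposition 4 to what remains of each interval, and sum by Cauchy–Schwarz. This gives
$$\Big|\sum_tg_tf_t\Big|\le C\sqrt{L\log T}\,\Big(L+\sum_tf_t^2\Big)^{1/2}+C\log T .$$
Given the past, $f_t$ is determined and $g_t$ has mean $-e_t$. Jensen's inequality and (5) therefore yield
$$\Big|\mathbb E\sum_te_tf_t\Big|\le o(\mathcal B^{1/2})\,\|f\|_2+o(\mathcal B).\tag{6}$$

**Step 2: large errors are rare.** Take the test $f_t=(q_t-q^*(P_t^0))^3=(d_t+O(h))^3$. By Proposition 1(a) and Young's inequality,
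$$e_tf_t\ge cd_t^4-Ch^4,\qquad f_t^2\le C(d_t^4+h^4).$$
Then (5) and (6) give $c\|d\|_4^4\le o(\mathcal B^{1/2})\|d\|_4^2+o(\mathcal B)$. Hence
$$\|d\|_4^4=o(\mathcal B).\tag{7}$$

**Step 3: a comparison threshold.** From now on take $n=2^{l/m}\asymp\delta^{-2/3}$, to be specified in Step 6. In the score case, let $\psi_t^0$ be the function of Proposition 2 at $P_t^0$. Define
$$\tilde q_t=W_{t-1}q_1^*+\begin{cases}\bar q_t+\bar g_t/p_t^0&\text{in the indicator case},\\[2pt] \sum_{i=1}^{t-1}w_i\,\psi_t^0(s_{t-i})&\text{in the score case}.\end{cases}$$
In both cases $f_t=(\lambda_t^0/p_t^0)(q_t-\tilde q_t)$ is a test. Summation by parts gives
$$\tilde q_t-q_t^*=-\sum_{i\ge0}W_i(q_{t-i}^*-q_{t-i-1}^*)+Z_t+\chi_t .$$
Here, with sums over $1\le i<t$, the indicator case has
$$Z_t=\frac1{p_t^0}\sum_iw_i(g_{t-i}+e_{t-i}),\qquad\chi_t=\sum_iw_i\Big(d_{t-i}-\frac{e_{t-i}}{p_t^0}\Big),$$
and the score case has
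$$Z_t=\sum_iw_i\big(\psi_t^0(s_{t-i})-\mathbb E\psi_t^0(s_{t-i})\big),\qquad\chi_t=\sum_iw_i\big(\mathbb E\psi_t^0(s_{t-i})-q_{t-i}^*\big).$$
Each $Z_t$ is a sum of martingale differences.

Let $\Delta_t$ be $\sqrt{\lambda_t}(q_t^*-q_{t-1}^*)$ truncated to $[-\sqrt\Gamma H_t,\sqrt\Gamma H_t]$. By Proposition 1(b,c), the truncation error is at most $CH_t$, and it is $o(H_t)$ as $H_t\to0$. Define the deterministic bias $B_t$ and the remainder $\Xi_t$ by
$$B_t=-\sum_{i\ge0}W_i\Delta_{t-i},\qquad\sqrt{\lambda_t}\,(\tilde q_t-q_t^*)=B_t+\sqrt{\lambda_t}\,Z_t+\Xi_t .\tag{8}$$

**Step 4: the remainder.** We claim that
$$\|\Xi\|_2^2=O(\mathcal E),\qquad\mathbb E\sum_t|d_t\,\Xi_t|=o(\mathcal E).\tag{9}$$
Put
$$V_t=\sum_{i\ge0}e^{-\kappa i/n}H_{t-i},\qquad D_t=\frac1n\sum_{i=1}^{t-1}e^{-\kappa i/n}|d_{t-i}| .$$
Young's convolution inequality gives $\|V\|_2^2\le Cn^2T\delta^2=O(\mathcal B)$ and $\|D\|_2\le C\|d\|_2$. The triangle inequality gives
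$$H(P_t^0,P_{t-i})\le h+e^{\kappa i/n}V_t,\qquad H_{t-i}\le e^{\kappa i/n}V_t.\tag{10}$$

By (7), we can choose $\epsilon_T\to0$ so slowly that $\|d\|_4^4=o(\epsilon_T^2\mathcal B)$. Call $t$ *calm* if $V_t\le\epsilon_T$. At most $C\mathcal B/\epsilon_T^2$ rounds are not calm.

A bounded function $\omega$ with $\omega(x)\to0$ as $x\to0$ satisfies $\omega(x)\le\epsilon+C_\epsilon x$ for every $\epsilon>0$. Apply this to the moduli of continuity of $p^*$ and $\sqrt\lambda$, and to the relative truncation error. By (10), uniformly over calm $t$ and $i\ge0$,
$$|p_t^0-p^*(P_{t-i})|\le o(1)\,e^{\kappa i/n},\qquad\big|\sqrt{\lambda_t}(q_{t-i}^*-q_{t-i-1}^*)-\Delta_{t-i}\big|\le o(1)\,e^{\kappa i/n}H_{t-i}.$$
With the decay of the weights in Proposition 3, we obtain the following bounds on the parts of $\Xi_t$.

- The replacement of the increments of $q^*$ by $\Delta$ contributes at most $CV_t$ in every round and $o(1)V_t$ in calm rounds.
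- In the indicator case, $|\chi_t|\le CD_t$ in every round. In calm rounds, Proposition 1(a) gives $|\chi_t|\le o(1)D_t+C\sum_i|w_i|d_{t-i}^2$. The last sequence has $\|\cdot\|_2$-norm at most $C\|d\|_4^2=o(\mathcal B^{1/2})$.
- In the score case, Proposition 2 and (10) give $|\chi_t|\le Ch^2+C\min(V_t^2,1)$. The first term has norm $o(\mathcal B^{1/2})$ by (5). The second is at most $CV_t$, and at most $C\epsilon_TV_t$ in calm rounds.

Thus $\|\Xi\|_2^2=O(\mathcal E)$, and the part of this sum coming from calm rounds is $o(\mathcal E)$. By Cauchy–Schwarz, calm rounds contribute $o(\mathcal E)$ to $\mathbb E\sum_t|d_t\Xi_t|$. By Hölder's inequality, the other rounds contribute at most
$$\|\Xi\|_2\,\|d\|_4\,(C\mathcal B/\epsilon_T^2)^{1/4}=o(\mathcal E).$$
This proves (9).

**Step 5: bias and variance.** Parseval's identity, Proposition 3 and (2) give
$$\|B\|_2^2\le(1+o(1))\,n^2\,\Gamma\,T\delta^2 .$$

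In the indicator case, $\lambda_t/(p_t^0)^2=1+o(1)$, and the conditional variance of $g_t$ is at most $\sigma^2+|e_t|$. Hence
$$\|\sqrt\lambda Z\|_2^2\le(1+o(1))\frac{\sigma^2v_mT}n+\frac{C\sqrt T}n\|d\|_2=\frac{\sigma^2v_mT}n+o(\mathcal E).$$

In the score case, $\psi_t^0$ is bounded, so
$$\lambda_t\mathrm{Var}\,\psi_t^0(s_{t-i})\le(1+\varepsilon)\Gamma+o(1)+CH(P_t^0,P_{t-i}).$$
Multiply by $w_i^2$ and sum over $i$ and $t$. By (10), the last term contributes at most $Cn^{-1}\sum_t(h+V_t)\le C(hT/n+T\delta)=o(\mathcal B)$.

Put $\Omega=\sigma^2$ in the indicator case and $\Omega=(1+\varepsilon)\Gamma$ in the score case. Since $B_t$ is deterministic and $\mathbb EZ_t=0$,
$$\|B+\sqrt\lambda Z\|_2^2\le T\Big(\Gamma n^2\delta^2+\frac{\Omega v_m}n\Big)+o(\mathcal E).\tag{11}$$

**Step 6: conclusion.** By (8), (9) and (11), the test of Step 3 has $\|f\|_2^2=O(\mathcal E)$. Moreover,
$$(\lambda_t^0/p_t^0)\,e_t=\lambda_td_t+o(1)|d_t|+O(d_t^2),$$
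and the last two terms have norm $o(\mathcal E^{1/2})$ by (7). So (6) gives $\mathbb E\sum_t\lambda_td_t(q_t-\tilde q_t)=o(\mathcal E)$. Substituting (8) and (9),
$$\|\sqrt\lambda d\|_2^2=\mathbb E\sum_t\sqrt{\lambda_t}\,d_t\big(B_t+\sqrt{\lambda_t}Z_t\big)+o(\mathcal E)\le\tfrac12\|\sqrt\lambda d\|_2^2+\tfrac12\|B+\sqrt\lambda Z\|_2^2+o(\mathcal E).$$
Since $\lambda\ge c$, this and (11) imply $\mathcal E=O(\mathcal B)$. Also $\|d\|_3^3\le\|d\|_2\|d\|_4^2=o(\mathcal B)$. By (4),
$$\frac1T\sum_t\mathbb E\,\Lambda(P_t,q_t)\le\Gamma n^2\delta^2+\frac{\Omega v_m}n+o(\delta^{2/3}).$$

Choose $n$ within a factor $2^{1/m}$ of the minimizer $(\Omega v_m/(2\Gamma\delta^2))^{1/3}$. The main term is then at most
$$4^{1/m}\cdot3\,(v_m/2)^{2/3}\,\Gamma^{1/3}\Omega^{2/3}\delta^{2/3}.$$
The algorithm does not depend on $m$ or $\varepsilon$. We may therefore take the limit superior in $T$, and then let $m\to\infty$ and $\varepsilon\to0$. Proposition 3 gives $3(v_m/2)^{2/3}\to c_*$.

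The resulting constant is $c_*\sigma^2\rho^{2/3}$ in the indicator case and $c_*\Gamma$ in the score case. These are all the required upper bounds, because the indicator case with $\rho=1$ covers LEQ in model (N). ∎

### A.4 Proof of the lower bounds in Theorems 2 and 3

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let the prior density of a vector $\xi$ be the square of a compactly supported $C^1$ function, with Fisher information matrix $\mathcal I_0$. Let the likelihood be positive and $C^1$ in $\xi$, with continuous Fisher information $\mathcal I(\xi)$. Then, for every vector $b$ and estimator $\hat f$,
$$\mathbb E(\hat f-b^\top\xi)^2\ge b^\top\big(\mathcal I_0+\mathbb E\,\mathcal I(\xi)\big)^{-1}b .\tag{12}$$

**Step 1: a least favourable direction.** Consider case (F). Fix an interior point $\theta_0$ with $\rho_0:=\rho(P_{\theta_0})>0$, and put $\gamma_0=\gamma(P_{\theta_0})$. Let $v$ be the positive multiple of $I(\theta_0)^{-1}\nabla q^*(\theta_0)$ with $v^\top I(\theta_0)v=1$. Write $P^u=P_{\theta_0+uv}$, with distribution function $F^u$. At $u=0$, this curve has Fisher information $1$, and its quantile has derivative $\sigma\rho_0/p^*(\theta_0)$.

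The information about $u$ in the indicator at a threshold $q\in(0,1)$ is
$$J(u,q)=\frac{(\partial_uF^u(q))^2}{F^u(q)(1-F^u(q))}.$$
It is zero for $q\in\{0,1\}$ and never exceeds the information in the score. It is continuous at $(0,q^*(\theta_0))$, where it equals $\rho_0^2$. Put $J_0=1$ for score-based methods and $J_0=\rho_0^2$ for indicator-based methods.

**Step 2: the prior.** Fix a small $\varepsilon>0$ and a large integer $D$. On $\mathbb R^{D-1}$ define
$$Q(\xi)=\frac3{2D^3}\sum_{j=1}^{D-1}(D^2-j^2)\xi_j^2 .$$
Under the standard Gaussian law, $Q$ has mean at most $1$ and variance $O(1/D)$. Also $|\nabla Q|^2\le6Q/D$.

Let $\zeta$ be a smooth function with values in $[0,1]$ that equals $1$ on $[0,1+\varepsilon/2]$ and $0$ on $[1+\varepsilon,\infty)$. Take the prior proportional to $\zeta(Q)^2$ times the Gaussian density. Its information in a unit direction $b$ is the following ratio of Gaussian expectations:
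$$\frac{\mathbb E\big(2\zeta'(Q)\,b^\top\nabla Q-\zeta(Q)\,b^\top\xi\big)^2}{\mathbb E\,\zeta(Q)^2}\le1+O(D^{-1/2}).$$
Fix $D$ so large that $\mathcal I_0\preceq(1+\varepsilon)\mathrm{Id}$ and $\log(D^D/D!)\ge(1-\varepsilon)D$. The second requirement can be met by Stirling's formula.

Divide time into blocks of length
$$N=\Big\lceil(1+\varepsilon)D\Big(\frac{2\pi^2}{3J_0\delta^2}\Big)^{1/3}\Big\rceil .$$
By Assumption 3, $N\to\infty$ and $N/T\to0$. Draw $\xi$ independently for each block. At position $t\in\{1,\dots,N\}$ of a block, use the law $P^{u_t}$, where
$$u_t=J_0^{-1/2}\xi^\top a_t,\qquad(a_t)_j=\sqrt{\frac{D^2}{j^2}-1}\,\sqrt{\frac2N}\,\sin\frac{\pi jt}N .$$
Use $P_{\theta_0}$ in any leftover rounds.

We have $u_0=u_N=0$, and $|a_t|+|u_t|=O(N^{-1/2})$. The sine vectors are orthonormal eigenvectors of the discrete Dirichlet Laplacian, with eigenvalues at most $(\pi j/N)^2$. Therefore
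$$\sum_{t=1}^N(u_t-u_{t-1})^2\le\frac{2\pi^2D^3}{3J_0N^2}\,Q(\xi)\le\frac{N\delta^2}{(1+\varepsilon)^2}.$$
Since $H(P^u,P^{u'})^2\le(1+\varepsilon)(u-u')^2$ near zero, every path in the support of the prior is admissible for large $T$.

**Step 3: information within a block.** Condition on the seed and on all earlier blocks. They are independent of the current $\xi$, so we may treat the method as deterministic within the block. Let $\mathcal R$ be its total Bayes loss in the block. We will show that, for large $T$ and uniformly over methods,
$$\mathcal R\ge\frac{(1-\varepsilon)^2}{1+2\varepsilon}\cdot\frac{\gamma_0\sigma^2\rho_0^2}{J_0}\cdot2D .\tag{13}$$
We may assume that $\mathcal R$ is at most the right side, which does not depend on $T$.

By the chain rule for Fisher information, the observations before position $t$ have mean information $J_0^{-1}\sum_{i<t}\mathbb E[J_i]\,a_ia_i^\top$. For scores, $J_i$ is the information of the curve at $u_i$, which is $1+o(1)$.

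For indicators, $J_i=J(u_i,q_i)$. This is bounded, and it is at most $(1+\varepsilon)J_0$ when $q_i$ lies in a small fixed neighbourhood of $q^*(\theta_0)$. By (4) and the bound on $\mathcal R$, the expected number of thresholds outside that neighbourhood is $O(1)$. Each of them contributes $O(1/N)$ to the information matrix.

In both cases, the matrix inverted in (12) is thus at most $(1+2\varepsilon)G_{t-1}$ for large $T$, where
$$G_t=\mathrm{Id}+\sum_{i\le t}a_ia_i^\top,\qquad G_N=\mathrm{diag}(D^2/j^2).$$

**Step 4: summing over the block.** Choose a small fixed $\bar u>0$. Let $\hat u_t\in[-\bar u,\bar u]$ be the point whose quantile is closest to $q_t$. Both losses are monotone on either side of the true quantile. So (4) and Step 1 give
$$\Lambda(P^{u_t},q_t)\ge(1-\varepsilon)\,\gamma_0\sigma^2\rho_0^2\,(\hat u_t-u_t)^2 .$$
Apply (12) with $b=J_0^{-1/2}a_t$, and use
$$a_t^\top G_{t-1}^{-1}a_t\ge\log(1+a_t^\top G_{t-1}^{-1}a_t)=\log\det G_t-\log\det G_{t-1}.$$
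Summing over $t$ gives
$$\sum_{t=1}^N\mathbb E(\hat u_t-u_t)^2\ge\frac{\log\det G_N}{(1+2\varepsilon)J_0}=\frac{2\log(D^D/D!)}{(1+2\varepsilon)J_0}.$$
This proves (13).

**Step 5: conclusion.** The worst-case risk is at least the Bayes risk. Sum (13) over the $\lfloor T/N\rfloor$ blocks, insert the value of $N$, and let $T\to\infty$ and then $\varepsilon\to0$. Since $2(3/(2\pi^2))^{1/3}=c_*$, the minimax risk is at least
$$(1-o(1))\,c_*\,\gamma_0\,\sigma^2\rho_0^2\,J_0^{-2/3}\,\delta^{2/3}.$$
Interior points are dense in $\Theta$, and $\gamma$ and $\rho(\cdot)$ are continuous. Optimizing over $\theta_0$ therefore gives the constants
$$c_*\sigma^2\max_P\gamma(P)\rho(P)^2\quad\text{for scores},\qquad c_*\sigma^2\max_P\gamma(P)\rho(P)^{2/3}\quad\text{for indicators}.$$
With $\gamma=1$ these are the lower bounds of Theorem 2 in case (F). With $\gamma=1/(2\alpha p^*)$ they give those of Theorem 3, because $\rho(P)^{2/3}\ge\rho^{-4/3}\rho(P)^2$.

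It remains to treat case (N). Let $\phi$ be smooth on $[0,1]$ with $\int\phi=0$ and $\int\phi^2=1$, and choose it close in $L^2$ to $(\mathbf 1\{s>1-\alpha\}-\alpha)/\sigma$. For $u$ in a small closed interval around zero, the densities $1+u\phi$ form a model of type (F) contained in $\mathcal P$. Its correlation $\rho_0$ at $u=0$ can be made arbitrarily close to one. The lower bound for scores then gives the constant $c_*\sigma^2$. It also applies to indicator-based methods, since these are score-based. ∎
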